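# Higher-Order Induction: The Persistence of Spurious Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the binary model of Argenziano and Gilboa, an agent learns a similarity function by cross-validation. She may go on to validate this learning process, then the validation, and so on. We bound what such a regress can achieve. With $n$ cases, $m$ variables and a small cost $c$ per variable, learning is asymptotically no worse than using empirical frequencies if $\ln m=o(cn)$. By contrast, once $\ln m$ exceeds a constant times $cn+\ln n$, there is a distribution, depending on $n$, for which every leave-one-out regress of order up to $n/200$ is worse than empirical frequencies by an absolute constant. Here equally good similarity functions are ranked by size and then lexicographically. With exponentially many variables, we also give an example in which two agents who see the same data but number the variables differently hold opposite certainties, with probability bounded away from zero, at all orders $o(n)$.

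Keywords: Empirical Similarity, Nested Cross-Validation, Infinite Regress.

## 1 Introduction

Can an agent find out that her way of learning is unreliable by checking how it would have done in the past? Argenziano and Gilboa (2018, 2019; henceforth AG) study agents who predict by similarity-weighted frequencies and choose the similarity function with the best leave-one-out fit. They call this choice *second-order induction*. When variables are few, it leads to learning and agreement. When they are many, it finds perfect fits that mean nothing.

A natural remedy is to apply the same test to the learning process itself. The agent can hide a case, learn a similarity function from the others, and see whether it predicts the hidden case. If this does worse than plain frequencies, she can abandon it. This is third-order induction, and it can be tested in turn. AG (2018, Section 4.5) describe this regress and argue informally that higher orders add little to their conclusions. We formalize the regress in their binary model and prove lower bounds that are uniform in its length.

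We first give an example with exponentially many variables and costs of at most $1/6$ (Theorem 1). Second-order induction almost always adopts a variable that doubles the prediction error. Third-order induction can reduce the probability of this mistake to $1/4$. No regress of order $o(n)$ reduces it below $1/5$, even if it mixes leave-one-out validation with a bounded amount of $v$-fold validation. Disagreement survives as well.

Our main result asks how many variables an agent can safely consider. Let $c$ be the cost of a variable. Induction of any order is asymptotically harmless if $\ln m=o(cn)$ (Proposition 2). If $c$ is small and $\ln m\ge K(cn+\ln n)$, a single distribution inflicts a constant loss on all leave-one-out rules of order up to $n/200$ (Theorem 2). Hence, for small $c\ge(\ln n)/n$, the critical value of $\ln m$ is of order $cn$ for all these rules. For $c\le(\ln n)/n$, polynomially many variables suffice to defeat them. The range of orders is optimal up to a constant factor (Observation 1).

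Both theorems break ties between similarity functions lexicographically. For a fixed positive cost and leave-one-out validation, we also give an example without ties (Proposition 1).

Section 2 defines higher-order induction, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

### 1.1 Related Literature

Empirical similarity is due to Gilboa, Lieberman, and Schmeidler (2006). The result closest to ours is Proposition 3 of AG (2018), which establishes non-uniqueness at order two. We borrow from its proof the use of variables that fit by chance, and from their set-cover reduction the use of negative cases in which all variables vanish.

Cross-validating a cross-validatory choice goes back to Stone (1974), and is a standard remedy for selection bias (Varma and Simon, 2006). Zhang and Yang (2015) give conditions under which it chooses well among selection procedures. A single round of validation is known to be fallible. Shao (1993) shows that leave-one-out validation retains superfluous regressors. Kearns and Ron (1999) and Nachum, Urbanke, and Weinberger (2025) prove lower bounds on the accuracy of cross-validated risk estimates. The latter also study a learner whose behavior changes when a fold is removed, a device we use for the $v$-fold part of Theorem 1. These results leave open whether further rounds can repair the failure. We know of no earlier lower bound that is uniform in the number of rounds.

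The first- and second-moment calculation in Theorem 2 is in the spirit of Xu and Li's (2000) analysis of random constraint problems with growing domains.

## 2 The Model

### 2.1 Second-Order Induction

A database $B$ is a sequence of $n$ cases $(x_i,y_i)\in\{0,1\}^m\times\{0,1\}$, drawn i.i.d. A case is *positive* if $y_i=1$ and *negative* otherwise. A negative case with $x_i=0$ is *null*.

A set $J\subseteq\{1,\dots,m\}$ defines a similarity function: two cases are similar, or in the same *bin*, if they agree on $J$. The prediction $\hat y_{B,J}(x)$ is the average of $y$ in the bin of $x$, or $1/2$ if that bin is empty. Let

$$\ell_i(J;B)=\big(\hat y_{B-i,J}(x_i)-y_i\big)^2,\qquad MSE_B(J)=\frac1{|B|}\sum_i\ell_i(J;B).$$

The set $J$ is *perfect* if $MSE_B(J)=0$. Its *risk* $L_B(J)$ is the expectation of $(\hat y_{B,J}(x)-y)^2$ over a new case $(x,y)$.

A *rule* assigns a set $J$ to every database. (On databases with at most one case, all rules select $\varnothing$.) The frequency rule $F$ always selects $\varnothing$. The second-order rule $E_c$ minimizes

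$$MSE_B(J)+c|J|.$$

Ties go to the smaller set, and then to the lexicographically first one.

### 2.2 Higher Orders

The agent may be unsure which cost to use. Let $C\subseteq[0,\infty)$ be the set of costs she entertains, with smallest element $c$. The *basic* rules are $F$ and $E_{c'}$ for $c'\in C$.

The leave-one-out *record* of a rule $R$ is

$$err(R,B)=\sum_i\ell_i\big(R(B-i);B\big).$$

Thus the whole rule is rerun without case $i$. For the $v$-fold record, $B$ is split into $v$ consecutive segments whose sizes differ by at most one. Each segment $T$ is predicted by $\hat y_{B-T,R(B-T)}$, and the squared errors are summed.

**Definition 1** *The rule $E_c$ is an* inductive rule of order 2. *An* inductive rule of order $r+1$ *consists of a validation technique and a finite menu. The menu contains at least one inductive rule of order at most $r$, and each other member is either such a rule or a basic rule. On each database, the rule selects the set selected by a member with the lowest record. Ties between records are broken arbitrarily.*

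The definition allows the agent to learn the cost, to test a method against frequencies, to choose among validation techniques, and to iterate these steps in any pattern. On any given database, an inductive rule selects the same set as some basic rule.

A *leave-one-out rule* is an inductive rule that uses leave-one-out records throughout. An inductive rule is *$g$-bounded* if it uses only leave-one-out records and $v$-fold records with $2\le v\le g$, and the latter are nested at most $g$ deep.

## 3 Results

### 3.1 Disagreement

Suppose that three quarters of all uprisings succeed. Historians list a vast number of signs. A failed uprising displays none of them, and a successful one displays each with probability $1/2$. Some sign will have accompanied every success so far, and second-order induction declares it necessary for success. A small elaboration of this story defeats the regress.

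**Theorem 1** *Let $C\subseteq[0,1/6]$, let $g\ge2$ be fixed, and let $r_n=o(n)$. There are distributions $P_n$, with $m$ exponential in $n$, for which the following hold.*

*(i) With probability at least $1/5-o(1)$, all $g$-bounded rules of order at most $r_n$ select the same single variable. Its risk is $3/8$, whereas $L_B(\varnothing)=3/16+o(1)$.*

*(ii) There is a second numbering of the variables such that, with probability at least $1/25-o(1)$, any two such rules, one using each numbering, contradict each other on a set of new cases of probability $3/8$: one assigns probability $1$ to $y=1$, and the other assigns probability $0$.*

Two facts drive the result. First, call a case *fragile* if hiding it makes the agent switch to a variable that gets it wrong. The fraction of positive cases that are fragile does not concentrate: it is asymptotically uniform on $[0,1]$. A spurious variable therefore has a good chance of an excellent record.

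Second, hiding a null case leaves the choice of variable unchanged, and the variable predicts that case correctly. These successes are credited to any rule that endorses the variable. They make the next order endorse it too, and that order then collects the same credit.

The failure does not require ties.

**Proposition 1** *Fix $c\in(0,1/6]$, let $C\subseteq[c,1/6]$, and let $r_n=o(n)$. There are distributions $P_n$, with $m$ exponential in $n$, for which the following event has probability at least $(c/200)^2-o(1)$. The minimizer of $MSE_B(J)+c|J|$ is unique, and all leave-one-out rules of order at most $r_n$ select it, however ties are broken at any order. Its risk exceeds $0.37$, whereas $L_B(\varnothing)=3/16+o(1)$.*

### 3.2 The Number of Variables

With sufficiently few variables there is nothing for the regress to correct. This is a standard uniform convergence statement, included for comparison.

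**Proposition 2** *Let $m\ge2$ and $c\in(0,1]$ depend on $n$, with $\ln m=o(cn)$. Then, uniformly over distributions and inductive rules $R$ of all orders,*

$$\mathbb E\big[L_B(R(B))-L_B(\varnothing)\big]\le o(1).$$

One might hope that each additional order extends this range. Our main result says that even linearly many orders do not change its scale, as long as $c$ is small and at least $(\ln n)/n$.

**Theorem 2** *There are absolute constants $K,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $0\le c\le c_0$, and*

$$\ln m\ge K(cn+\ln n).$$

*Then there is a distribution such that, for every set of costs $C$ with minimum $c$:*

*(i) With probability at least $1/50$, all leave-one-out rules of order at most $n/200$ select the same set $J$, with $L_B(J)=1/20$ and $L_B(\varnothing)<1/45$.*

*(ii) Every such rule $R$ satisfies*

$$\mathbb E\big[L_B(R(B))-L_B(\varnothing)\big]\ge\frac1{2000}.$$

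With polynomially many variables, a single variable cannot be expected to fit linearly many coin tosses by chance. The proof uses a combination of variables, one from each of many blocks. The blocks are linked by an expander graph, so that the combination cannot be adjusted locally when a case is hidden. It then behaves like the single sign of the story above.

Some restriction on the order is necessary.

**Observation 1** *There is a leave-one-out rule of order $n+1$ that coincides with $F$ on all databases of $n$ cases.*

## 4 Discussion

### 4.1 Choosing the Order

AG suggest that the order of induction might itself be chosen by an information criterion. In Theorems 1(i) and 2(i), a single event defeats all the rules in question at once. Choosing among them after seeing the data therefore does not help.

### 4.2 Learnability

The loss is avoidable. The agent can run $E_c$ and $F$ on half of the cases, compare the two resulting predictors on the other half, and keep the winner without refitting. Since she compares only two fixed predictors, her expected risk exceeds that of $F$ by at most $O(n^{-1/2})$, for every $m$. Our bounds thus concern the practice of validating a method and then rerunning it on all the data.

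### 4.3 Scope of the Results

These are worst-case results, and the distributions depend on $n$. They do not conflict with AG's learning result for a fixed distribution. Because of the null cases, our examples also lie outside the assumption of their Proposition 3 that conditional probabilities are bounded away from $0$ and $1$.

Theorem 2 is proved only for leave-one-out validation and lexicographic tie-breaking. At $c=0$, the proof of Proposition 2 gives safety for $m=o(n)$, while Theorem 2 requires $m\ge n^K$. We do not know the critical exponent in that case.

## 5 Appendix: Proofs

We use two preliminaries. First, a bin with $p$ positive and $q$ negative cases, $p+q\ge2$, contributes

$$p\Big(\frac q{p+q-1}\Big)^2+q\Big(\frac p{p+q-1}\Big)^2=\frac{pq(p+q)}{(p+q-1)^2}\tag{1}$$

to the sum of leave-one-out errors.

Second, let $\mathcal B_d$ be the set of databases obtained from $B$ by deleting at most $d$ null cases. Given $J$, define

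$$\Delta(B')=\sum_{i\text{ null}}\ell_i(J;B')+\sum_{i\text{ not null}}\ \max_{Q\text{ basic}}\ell_i\big(Q(B'-i);B'\big).$$

**Lemma 1** *Suppose that, for every $B'\in\mathcal B_D$,*

*(a) $E_c(B')=J$;*

*(b) every basic rule $Q$ with $Q(B')\ne J$ has $err(Q,B')>\Delta(B')$.*

*Then every leave-one-out rule of order $r\le D+2$ selects $J$ throughout $\mathcal B_{D+2-r}$, and in particular on $B$.*

**Proof.** For $r=2$ this is (a). Consider a rule of order $r+1$ and $B'\in\mathcal B_{D+1-r}$. By induction, each inductive member of its menu selects $J$ on $B'$, and on $B'-i$ for every null $i$. On every other $B'-i$ it agrees with some basic rule. Its record is therefore at most $\Delta(B')$. The menu has such a member, so by (b) no member that selects a different set can win. □

**Proof of Theorem 1:**

*The distribution.* Let $\varepsilon=2^{-g-1}/g$ and $h=\lceil3/\varepsilon\rceil$. A case is null with probability $1/4$ and positive otherwise. In a positive case the variables are independent, and a variable *misses* the case if it equals $0$.

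- The first $\lfloor n^{1/2-1/(4h)}\rfloor$ variables are *reliable*. Each misses with probability $(2\ln n)/(3n)$.
- They are followed by two lists of $3^n$ *ordinary* variables. Each misses with probability $1/2$.

The second numbering swaps the two lists.

Condition on labels satisfying $|\sum_{i\le t}y_i-3t/4|\le n^{2/3}$ for all $t\le n$. These have probability $1-o(1)$ by Kolmogorov's inequality. Let $p$ be the number of positive cases.

Divide $\{1,\dots,n\}$ into $h$ nearly equal intervals, called *cells*. A reliable variable has at most one miss with probability $n^{-1/2+o(1)}$. It has no miss outside a given cell with probability $n^{-1/2+1/(2h)+o(1)}$. The expected total number of misses by reliable variables is $O(\sqrt n\ln n)$. Hence, with probability $1-o(1)$:

- every reliable variable has at least two misses;
- for every cell, some reliable variable has all its misses in that cell;
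- only $o(n)$ cases are missed by any reliable variable.

Assume these properties, which do not involve the ordinary variables.

*The databases consulted.* Call a database *reachable* if it results from $B$ by at most $r_n$ single deletions and at most $g$ removals of a $v$-fold segment, $2\le v\le g$. Call it *cut* if at least one segment was removed.

A reachable database consists of the cases outside at most $g$ intervals, less $o(n)$ cases. Its size is at least $(2^{-g}-o(1))n$. Its share of positive cases is thus $3/4+o(1)$, uniformly, and $MSE(\varnothing)=3/16+o(1)>1/6$.

A singleton is perfect on such a database exactly when its variable has no miss there, and it then predicts $y=x^j$. Whenever such a variable exists, every $E_{c'}$, $c'\in C$, selects the first one.

For large $n$, a removed segment spans at least $\varepsilon n$ indices. A cut database therefore lacks an entire cell, and all the $E_{c'}$ select a reliable variable on it.

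We claim that every inductive rule consulted on a cut database agrees there with $E_c$. All databases it consults in turn are cut. By induction on the order, each member of its menu other than $F$ predicts each hidden case by a reliable variable, and so has record $o(n)$. The record of $F$ is linear in $n$. Hence $F$ loses, and the claim follows.

*Fragile cases.* The values of an ordinary variable on the positive cases form a uniform pattern in $\{0,1\}^p$. Consider the pattern with no miss and the $p$ patterns with exactly one. With probability $1-o(1)$, all of them occur in each list. Given this, their order of first appearance is uniform.

Let $j$ be the first variable with no miss, and let $W$ be the number of one-miss patterns that appear before it. Then $W$ is uniform on $\{0,\dots,p\}$.

Put $J=\{j\}$ and $D=r_n-2$. Let $B'\in\mathcal B_D$ have $q$ null cases, and let $\alpha=(q/(p+q-1))^2=1/16+o(1)$. No reliable variable is perfect on $B'$ or on any $B'-i$. So all the $E_{c'}$ select $J$ on $B'$, and they mispredict exactly $W$ positive cases when these are hidden. Thus

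$$\Delta(B')=W+(p-W)\alpha,\qquad err(F,B')=p\alpha+\big(\tfrac9{64}+o(1)\big)n.$$

Since $\frac{15}{16}\cdot\frac15\cdot\frac34=\frac9{64}$, conditions (a) and (b) hold for large $n$ whenever $W\le(1/5-\eta)p$, for any fixed $\eta>0$.

*Conclusion.* Repeat the induction of Lemma 1 for $g$-bounded rules. At a leave-one-out step it is unchanged. At a $v$-fold step all training databases are cut, so every member other than $F$ has record $o(n)$. Again $F$ loses, and $J$ is selected.

Letting $\eta\to0$ gives probability at least $1/5-o(1)$. Variable $j$ misses a new case with probability $\frac34\cdot\frac12$, so its risk is $3/8$. This proves (i).

Given the labels, the two lists are independent. Both agents are therefore in this situation with probability at least $1/25-o(1)$. Their variables belong to different lists and differ on a new case with probability $3/8$. This proves (ii). □

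Since $err(E_c,B)=W$ and $err(F,B)=(1/4+o(1))p$, the leave-one-out rule with menu $\{F,E_c\}$ selects $J$ with probability $1/4+o(1)$, as stated in the Introduction.

**Proof of Proposition 1:**

Let $\delta=c/100$ and $I(t)=\ln2+t\ln t+(1-t)\ln(1-t)$. Use the preceding distribution with only $m=\lceil e^{3nI(\delta)/4}\rceil$ variables, all ordinary. Condition on $p=(3/4+o(1))n$. The variables' numbers of misses are independent and binomial $(p,1/2)$, with distribution function $\Phi$.

Let $e^*$ be the largest integer with $m\Phi(e^*+1)\le1/2$. Since $\Phi(tp)=e^{-p(I(t)+o(1))}$ for $0<t<1/2$, we have $e^*/p\to\delta$. Comparing consecutive binomial coefficients gives $\Phi(e+1)/\Phi(e)\le(p+1)/(e+1)$. Together with $m\Phi(e^*+2)>1/2$, this yields $m\Phi(e^*)\ge\delta^2/2-o(1)$.

Consider the event that one variable $j$ has at most $e^*$ misses and all others have at least $e^*+2$. Its probability is

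$$m\Phi(e^*)\big(1-\Phi(e^*+1)\big)^{m-1}\ge\delta^2/4-o(1).$$

On this event, $j$ has strictly the fewest misses on every $B'\in\mathcal B_{r_n}$ and every $B'-i$.

By (1), the zero bin of a variable with $e$ misses contributes $qe(q+e)/(q+e-1)^2$, where $q$ is the number of null cases. This is strictly increasing in $e$ for $q\ge2$, because

$$\frac1e+\frac1{q+e}>\frac4{q+2e}\ge\frac2{q+e-1}.$$

The other bin of $j$ contributes nothing. So $\{j\}$ is the unique best singleton, and its $MSE$ is at most $\delta$. Larger sets cost at least $c>\delta$ more, and $MSE(\varnothing)>1/6+\delta$. Hence $\{j\}$ is the unique minimizer for every $c'\in C$ on all these databases.

With $\alpha$ as above, $\Delta(B')\le\delta n+p\alpha<err(F,B')$, so Lemma 1 applies. Finally, with probability $3/8$ a new case is positive and is missed by $j$, and the prediction is then at most $3\delta+o(1)$. The risk is at least $\frac38(1-3\delta)^2-o(1)>0.37$. □

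**Proof of Proposition 2:**

A set selected by a basic rule satisfies $MSE_B(J)\le MSE_B(\varnothing)$ and $|J|\le1/c$. There are at most $A=(m+1)^{1/c}=e^{o(n)}$ sets of size at most $1/c$. It suffices to show that the expected maximum of $|L_B(J)-MSE_B(J)|$ over them tends to zero.

Let $T$ be a uniformly random set of $t$ cases, and put

$$D_T(J)=L_{B-T}(J)-\frac1t\sum_{i\in T}\big(\hat y_{B-T,J}(x_i)-y_i\big)^2.$$

Deleting a fraction $f$ of a bin changes its prediction by at most $f$, and a squared error by at most $2f$. Apply this to $B$ for the first term. For the second, apply it to $B-i$, conditionally on $i\in T$. We obtain

$$\big|L_B(J)-MSE_B(J)-\mathbb E_TD_T(J)\big|\le4t/n.$$

For fixed $T$, Hoeffding's lemma gives $\mathbb Ee^{\lambda D_T(J)}\le e^{\lambda^2/(8t)}$. By Jensen's inequality, $\mathbb E_TD_T(J)$ satisfies the same bound. The expected maximum is therefore at most $4t/n+\sqrt{\ln(2A)/(2t)}$. Choose $t$ with $\ln(2A)=o(t)$ and $t=o(n)$. □

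**Proof of Theorem 2:**

We use the following consequence of Bollobás (1988). For every $k\ge k_0$ there is a simple 16-regular graph on $k$ vertices in which every set of $t\le k/2$ vertices has at least $4t$ edges to its complement.

*Step 1: The distribution.* Let $K_1$ be a large absolute constant and $c_0=1/(100k_0)$. With $1/0=\infty$, put

$$k=\Big\lfloor\min\Big\{\frac1{100c},\frac n{K_1\ln n}\Big\}\Big\rfloor,\qquad\mu=\frac n{80k},\qquad b=\lceil8.01\mu\rceil.$$

Take such a graph on $k$ vertices. It has $8k$ edges. A ball of radius two has at most 257 vertices, so there is a set $S$ of at least $k/257$ vertices at pairwise distance at least three.

Give each vertex a *block* of $2^b$ variables. Number the variables block by block, starting with the blocks of $S$. Since $n/k\le200cn+2K_1\ln n$, we have $k2^b\le m$ for a suitable $K$. Any remaining variables come last and are always zero.

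A case is drawn as follows. The vertex or edge is chosen uniformly, and variables not mentioned are zero.

| Kind | Probability | Variables | $y$ |
|---|---|---|---|
| null | 0.020 | all zero | 0 |
| edge | 0.002 | both blocks of an edge are all ones | 0 |
| vertex | 0.878 | the block of a vertex is all ones | 1 |
| noise | 0.100 | both blocks of an edge are independent fair bits | 1 |

The *type* of a case is its kind together with its vertex or edge. There are $17k+1$ types, each with expected count at least $K_1(\ln n)/4000$. By Chernoff's bound, if $K_1$ is large enough, then with probability $1-o(1)$ every count is within a factor $1\pm0.001$ of its mean. Condition on such a sequence of types. Only the bits of the noise cases remain random.

Let $N$ be the number of noise cases. Each edge carries between $0.999\mu$ and $1.001\mu$ of them. We may also assume $k2^{-\mu}\le1/n$. From now on $n$ is large, and all estimates are uniform in $c$.

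A *transversal* is a set with one variable from each block. It *fits* a noise case if exactly one of its variables equals one in that case.

A perfect set must meet every block, since otherwise vertex cases share a bin with null cases. A transversal is perfect if and only if it fits all noise cases: a noise case it fits joins a bin of vertex cases, and any other joins a bin of null or edge cases.

A perfect transversal errs on a new case exactly when this is a noise case that it does not fit. Its risk is therefore $1/20$. On the other hand, $L_B(\varnothing)\le0.022\cdot0.978+0.001^2<1/45$.

*Step 2: The basic rules select all or nothing.* Consider a database obtained from $B$ by deleting at most $n/200$ null cases and at most one further case. Let it have $p$ positive and $q$ negative cases, and let $n'=p+q$. Then

$$p\ge0.977n,\qquad0.0169n\le q\le0.0221n,\qquad MSE(\varnothing)=\frac{pq}{(n'-1)^2}>0.01\ge ck.$$

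We claim that, if $0<|J|<k$ and $z=|J|/k$, then

$$MSE(J)>(1-z)MSE(\varnothing).\tag{2}$$

Choose $zk$ vertices that include all those whose blocks meet $J$. Every case whose type involves none of them lies in the bin where $J$ vanishes. Let this bin have $p_0$ positive and $q_0$ negative cases. The chosen vertices meet at most $16zk$ edges, so

$$q-q_0\le0.0041zn\le zq/2,\qquad p-p_0\le1.08zn,\qquad p_0\ge0.87(1-z)n.$$

The last bound counts only vertex cases. Consequently,

$$\frac{1-z}{q_0}\le\frac{1-z/2}q,\qquad\frac{1-z}{p_0}=\frac{1-z}p+\frac{(1-z)(p-p_0)}{pp_0}\le\frac{1+z}p.$$

Since $p\ge5q$ and $z\ge1/k>8/n'$,

$$(1-z)\Big(\frac1{p_0}+\frac1{q_0}\Big)\le\Big(1-\frac z4\Big)\Big(\frac1p+\frac1q\Big)<\Big(1-\frac1{n'}\Big)^2\Big(\frac1p+\frac1q\Big)=\frac1{n'MSE(\varnothing)}.$$

By (1), $n'MSE(J)\ge(1/p_0+1/q_0)^{-1}$. This proves (2).

For $0<|J|<k$, inequality (2) gives $MSE(J)+c'|J|>\min\{MSE(\varnothing),c'k\}$. Sets of size at least $k$ cost at least $c'k$. Hence, whenever a perfect transversal exists,

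$$E_{c'}\text{ selects }\begin{cases}\text{the first perfect transversal}&\text{if }c'k<MSE(\varnothing),\\ \varnothing&\text{otherwise.}\end{cases}\tag{3}$$

For $c'=c$ the first alternative applies.

*Step 3: Transversals are nearly independent.* In lexicographic order, transversals correspond to strings of $kb$ bits. Fix an integer $s$, of either sign. Since $0.002k\mu\le kb-N\le0.018k\mu+k$, for large $n$ we have

$$0\le kb-N+s\le kb/257.$$

Let $H_s$ consist of the first $2^{N-s}$ transversals, that is, those whose first $kb-N+s$ bits vanish. It is a product set that leaves the blocks outside $S$ unrestricted.

Fix $J\in H_s$. It is perfect with probability $2^{-N}$. For $J'\ne J$, let $U$ be the set of vertices at which $J'$ differs from $J$, and let $N(J')$ count the noise cases on edges meeting $U$. Given that $J$ is perfect, $J'$ fits each of these cases independently with probability $1/2$, and it fits all other noise cases. We claim that

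$$\Sigma:=\sum_{J'\in H_s\setminus\{J\}}2^{-N(J')}\le2^{-s}+o(1).\tag{4}$$

Suppose first that $|U|=t\le k/2$. At least $(16t+4t)/2=10t$ edges meet $U$, and there are at most $(k2^b)^t$ such transversals. These terms sum to at most

$$\sum_{t\ge1}\big(k2^{b-9.99\mu}\big)^t\le\sum_{t\ge1}n^{-t}=o(1).$$

Suppose next that $|U|>k/2$. Let $Z$ be the set of vertices outside $U\cup S$, and let $t=|Z|<k/2$. An edge that avoids $U$ lies within $Z\cup S$. There are at most $(16t-4t)/2=6t$ edges within $Z$, at most $t$ between $Z$ and $S$, and none within $S$. Hence $N(J')\ge N-7.007\mu t$.

For a given $Z$, exactly $2^{N-s-bt}$ members of $H_s$ agree with $J$ on $Z$. These terms therefore sum to at most

$$2^{-s}\sum_{t\ge0}\big(k2^{7.007\mu-b}\big)^t\le2^{-s}\sum_{t\ge0}n^{-t}.$$

This proves (4).

Let $X$ count the perfect members of $H_s$, and let $\lambda=2^{-s}$. Then $\mathbb EX=\lambda$ and, by (4), $\mathbb EX^2\le\lambda(1+\lambda+o(1))$. So $P(X>0)\ge\lambda/(1+\lambda)-o(1)$. As $\lambda$ can be arbitrarily large,

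$$P(\text{a perfect transversal exists})=1-o(1).\tag{5}$$

*Step 4: Few fragile cases.* Take $s=5$. Call a noise case *fragile* if some member of $H_5$ fails to fit it but fits all other noise cases. Let $W$ be the number of fragile cases.

Given that $J\in H_5$ is perfect, another member is perfect with probability at most $\Sigma$. Moreover,

$$\mathbb E[W\mid J\text{ perfect}]\le\sum_{J'\in H_5\setminus\{J\}}N(J')2^{-N(J')}\le N\Sigma\le0.1001n\Sigma.$$

Let $G_J$ be the event that $J$ is the only perfect member of $H_5$ and $W\le0.01n$. By Markov's inequality, $P(G_J)\ge2^{-N}(1-11.01\Sigma)$. These $2^{N-5}$ events are disjoint, so their union has probability at least

$$\frac1{32}\Big(1-\frac{11.01}{32}\Big)-o(1)>0.0204.$$

The bound remains above $1/50$ after we remove the conditioning on types.

*Step 5: All orders select $J$.* Assume $G_J$, let $D=\lfloor n/200\rfloor$, and take $B'\in\mathcal B_D$, with $p,q,n'$ as in Step 2. Since $H_5$ is an initial segment, $J$ is the first perfect transversal of $B'$. Condition (a) of Lemma 1 follows from (3).

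On $B'-i$, the first perfect transversal belongs to $H_5$, and it is $J$ unless $i$ is fragile. So if $i$ is not fragile, every basic rule selects $J$ or $\varnothing$ on $B'-i$. The set $J$ has zero error. Bounding the error by one on fragile cases and on edge cases, we get

$$\Delta(B')\le0.01n+0.0021n+p\Big(\frac q{n'-1}\Big)^2<0.013n.$$

Now let $Q$ be a basic rule with $Q(B')\ne J$. By (3), $Q(B')=\varnothing$. Deleting a null case lowers $MSE(\varnothing)=pq/(p+q-1)^2$, because $q<p-1$. Thus $Q(B'-i)=\varnothing$ for every null $i$. There are at least $0.0149n$ null cases, so

$$err(Q,B')\ge0.0149n\cdot0.977^2>0.014n.$$

Condition (b) holds, and Lemma 1 gives (i).

By (3) and (5), with probability $1-o(1)$ every inductive rule selects either $\varnothing$ or a perfect transversal on $B$. Its excess risk is then non-negative, and in any event it is at least $-1$. Together with (i), this gives an expected excess risk of at least

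$$\frac1{50}\Big(\frac1{20}-\frac1{45}\Big)-o(1)=\frac1{1800}-o(1),$$

which proves (ii). □

**Proof of Observation 1:**

Let $R_2=E_c$, and let $R_{r+1}$ be the leave-one-out rule with menu $\{F,R_r\}$, with ties going to $F$. We show that $R_r$ selects $\varnothing$ on all databases with at most $r-1$ cases. This holds for $r=2$. If it holds for $r$, then $R_r$ and $F$ have equal records on databases with at most $r$ cases, so $R_{r+1}$ selects $\varnothing$ there. □
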